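# NEARLY INSTANCE-OPTIMAL LAST ITERATES UNDER UNKNOWN DRIFT AND HEAVY-TAILED NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider a stream of convex Lipschitz objectives on a Euclidean ball. The objective may change arbitrarily. The only feedback is one stochastic gradient per step, taken at the current iterate, with a known bound on its $\alpha$-th moment for a known $\alpha\in(1,2]$. We give a horizon-free clipped method whose last iterate adapts to the drift and to the shape of the current objective, without being told either. With high probability, at all times $t$ and for all $n\le t$, its error is bounded in terms of the drift over the last $n$ steps and the local modulus of the objective at the statistical accuracy of $n$ samples. For example, $n$ steps after the latest change the rate is $n^{-(\alpha-1)/\alpha}$ in general and $n^{-2(\alpha-1)/\alpha}$ under quadratic growth. The bounds carry an additive floor chosen by the user, and an overhead that is polylogarithmic in $t$ for $\alpha<2$ and $t^{o(1)}$ for $\alpha=2$. A two-point lower bound shows that the modulus is the right benchmark. A second lower bound shows that no method querying only at its iterates has constant overhead.

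## 1 INTRODUCTION

A model that is trained indefinitely is used while it is being trained, so its current iterate should be good at all times. With this motivation, Chezhegov et al. (2026) proved a horizon-free high-probability bound for the last iterate of Clipped-SGD under heavy-tailed noise. The best exponents for that problem have since been determined (Liu, 2026; Jiang et al., 2026; Peng et al., 2026).

These results concern one fixed objective and the worst case over a known class. In a long run the data change, and the next objective may be flatter or more curved than the last. A decaying schedule reacts slowly. The stepsizes of Chezhegov et al. are $\mathcal O(t^{-2/3})$, so after a change at time $t$ their method needs at least order $t^{2/3}$ steps to move a constant distance, even with exact gradients.

The natural benchmark is a learner who is told when the last change happened and what the new objective looks like, up to a small linear term. This learner may query anywhere and output any estimate. We show that the iterates of a single method nearly match it.

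**Contributions.** Our setting is convex Lipschitz objectives on a ball, with a known moment bound on the stochastic gradients.

- **One guarantee for all times, windows and shapes.** Theorem 1 bounds the error of every iterate by the local modulus of the recent objectives. It is dimension-free and allows adaptive drift. We know of no earlier last-iterate bound that adapts to both drift and growth, even for bounded noise.
- **A cascade of velocities.** The method has no stepsize schedule. It keeps one velocity per time scale, and each scale can brake all slower ones. Momentum learned on a flat objective therefore does no lasting harm when the objective becomes sharp.
- **Lower bounds.** Theorem 2 shows that the modulus is necessary around each individual objective. Theorem 3 shows that the overhead must grow at least like $(\ln t)^{(\alpha-1)/\alpha}$.

## 2 NOTATION AND PROBLEM SETUP

**Notation.** Let $X=\{x\in\mathbb R^d:\|x\|\le R\}$, with Euclidean projection $\Pi$. Put $\mathrm{clip}(g,\lambda)=\min\{1,\lambda/\|g\|\}g$ and
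$$\beta=(\alpha-1)/\alpha .$$
For a continuous function $\varphi$ on $X$, let $\varphi^*=\min_X\varphi$ and $\operatorname{osc}\varphi=\max_X\varphi-\varphi^*$.

**Problem.** At step $t\ge1$ the method chooses $x_t\in X$ and observes $g_t$. Both $x_t$ and the objective $f_t$ are determined by the past, and $\mathbb E_{t-1}$ denotes expectation given the past. The error is $f_t(x_t)-f_t^*$.

**Assumption 1** (Objectives). *Every $f_t$ is convex and $G$-Lipschitz on $X$.*

**Assumption 2** (Stochastic oracle). *The vector $\mathbb E_{t-1}[g_t]$ is a subgradient of $f_t$ at $x_t$, and $\mathbb E_{t-1}\|g_t\|^\alpha\le G^\alpha$ with $\alpha\in(1,2]$.*

An $L$-smooth convex objective with a global minimizer in $X$, observed with central $\alpha$-th moment at most $\sigma^\alpha$, satisfies both assumptions with $G=2LR+\sigma$.

**Drift.** The window $\{t-n+1,\dots,t\}$ is *$(V,\kappa)$-close to $\varphi$* if there are continuous functions $\varphi_{t-n+1},\dots,\varphi_t=\varphi$ on $X$ such that
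$$\sum_{k=t-n+2}^{t}\operatorname{osc}(\varphi_k-\varphi_{k-1})\le V\quad\text{and every }f_k-\varphi_k\text{ is }\kappa\text{-Lipschitz}.$$
The choice $\varphi_k=f_k$ gives a local version of the variation budget of Besbes et al. (2015). The choice $\varphi_k=f_t$ measures the largest deviation of the gradients.

**Local modulus.** For $a\ge0$, define
$$\Gamma_\varphi(a)=\max_{x,y\in X}\big\{a\|x-y\|-(\varphi(x)-\varphi^*)-(\varphi(y)-\varphi^*)\big\}.\tag{1}$$
It measures the cost of not knowing a linear term of slope $a$. It is convex and nondecreasing with $\Gamma_\varphi(0)=0$, so $c\,\Gamma_\varphi(a)\le\Gamma_\varphi(ca)$ for $c\ge1$.

## 3 RELATED WORKS

**Last iterates under heavy tails.** For a fixed smooth convex objective, Chezhegov et al. (2026) obtain the exponent $2\beta/3$. Liu (2026) and Jiang et al. (2026) reach $\beta$ with a known horizon, and Liu reaches $2\beta$ when the strong convexity parameter is also known. Peng et al. (2026) show that the best exponent for Clipped-SGD that holds at all times is $2(\alpha-1)/(3\alpha-1)$. They recover $\beta$ by querying at a running average, as in Cutkosky (2019).

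**Drift.** Dynamic and interval regret bounds control sums of errors (Besbes et al., 2015; Daniely et al., 2015), including under heavy tails (Aggarwal, 2026). Cutler et al. (2023) prove tracking bounds for strongly convex objectives, with stepsizes tuned to the drift and curvature. Mazzetto & Upfal (2023) and Huang & Wang (2023) select a window adaptively, using stored samples and whole empirical losses.

**Unknown growth.** Juditsky & Nesterov (2014) adapt to uniform convexity at the end of a run of known length. Zhu et al. (2016) introduced local minimax theory for stochastic convex optimization and gave an adaptive method in dimension one. The modulus (1) and Theorem 2 follow their approach.

**Tools.** Learning the increments $x_t-x_{t-1}$ online is the approach of Cutkosky et al. (2023). Our function $\psi$ is the parameter-free regularizer of Jacobsen & Cutkosky (2022). Chains of learners on several time scales appear in Kapralov & Panigrahy (2011) and Daniely & Mansour (2019).

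## 4 MAIN RESULTS

The method takes $G,R,\alpha$, a failure probability $\delta\in(0,1)$ and a floor $\varepsilon\in(0,GR]$. It starts from $x_0=0$ and runs in epochs $\{T,\dots,2T-1\}$ for $T=1,2,4,\dots$. In epoch $T$, set
$$\ell=\Big\lceil\ln\frac{8T^2}{\delta}\Big\rceil,\qquad \Lambda=\Big\lceil\ln\frac{5GRT^4}{\varepsilon}\Big\rceil,\qquad \nu=\frac{\varepsilon}{GT^3},\qquad A=2\cdot10^6\Lambda^3,$$
$$S=\begin{cases}12\lceil A^{(\alpha-1)/(2-\alpha)}\rceil,&\alpha<2,\\ 12\lceil e^{\sqrt{\ln T\ln A}}\rceil,&\alpha=2,\end{cases}\qquad B=\max\{AS^2,\lceil S^{1/\beta}\rceil\}.$$
Level $j\ge0$ cuts the epoch into consecutive *blocks* of length $n_j$. Its parameters are
$$n_j=\ell B^j,\qquad \lambda_j=4GB^{j/\alpha},\qquad s_j=16GS^{-j},\qquad M_j=1000S^2s_j .$$
Let $\psi(v)=(\|v\|+\nu)\ln(1+\|v\|/\nu)-\|v\|$, with Bregman divergence $D_\psi$. For $y\in\mathbb R^d$, the function $\Psi_y(v)=\Lambda\psi(v)+\psi(v-y)$ has Bregman divergence
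$$D_y(u,v)=\Lambda D_\psi(u,v)+D_\psi(u-y,v-y).$$
Finally, let $\mathcal A_z(g)=g$ for $z\in X$. For $r=\|z\|>R$ and $e=z/r$, let
$$\mathcal A_z(g)=\frac Rr\big(g-\langle g,e\rangle e\big)+G\Big(3-\frac{R^2}{r^2}\Big)e .$$

**Algorithm 1** (Clipped velocity cascade). At the start of epoch $T$, set $z_{T-1}=x_{T-1}$ and set all velocities $v^0,v^1,\dots$ to zero. At step $t$:

1. Set $z_t=z_{t-1}+v^0$ and $x_t=\Pi z_t$. Observe $g_t$ and put $\tilde g_t=\mathcal A_{z_t}(g_t)$.
2. For each level $j$ that completes a block at step $t$, let $\hat g$ be the mean of $\mathrm{clip}(\tilde g_k,\lambda_j)$ over that block. Let $v$ and $y$ be the values of $v^j$ and $v^{j+1}$ during the block. Set
$$v^j\leftarrow\arg\min_{u\in\mathbb R^d}\big\{\langle\hat g,u\rangle+3s_j\|u\|+6s_j\|u-y\|+M_jD_y(u,v)\big\}.\tag{2}$$

Levels with $n_j>T$ stay at zero, so the method stores $\mathcal O(\ln 2t)$ vectors. Step (2) is a convex problem in the span of $\hat g$, $v$ and $y$.

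**Theorem 1.** *Let Assumptions 1 and 2 hold. With probability at least $1-\delta$, Algorithm 1 satisfies the following for all $1\le n\le t$ and all $(\varphi,V,\kappa)$ simultaneously. If the window $\{t-n+1,\dots,t\}$ is $(V,\kappa)$-close to $\varphi$, then*
$$f_t(x_t)-f_t^*\le CV+\Gamma_\varphi\Big(\Omega_t\Big[\kappa+G\Big(\frac{\ln(2t/\delta)}{n}\Big)^{\beta}\Big]\Big)+\frac{C\varepsilon}{t}.\tag{3}$$
*Here $C$ is an absolute constant and, with $\Lambda_t=\ln(5GRt/\varepsilon)$,*
$$\Omega_t=\begin{cases}\mathcal O_\alpha\big(\Lambda_t^{6(\alpha-1)/(2-\alpha)}\big),&\alpha<2,\\ \exp\mathcal O\big(\ln\Lambda_t+\sqrt{\ln t\,\ln\Lambda_t}\big),&\alpha=2.\end{cases}$$

Below, $\widetilde{\mathcal O}$ hides powers of $\Omega_t$ and of $\ln(2t/\delta)$, and the additive term $C\varepsilon/t$.

**Corollary 1.** Work on the event of Theorem 1. Suppose that one of the following holds.

(i) The objective has been constant for the last $n$ steps. Put $a=Gn^{-\beta}$.

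(ii) Consecutive objectives have differed by $\theta$-Lipschitz functions during the last $\lceil(G/\theta)^{1/(1+\beta)}\rceil\le t$ steps. Put $a=(G\theta^{\beta})^{1/(1+\beta)}$.

Then the error is $\widetilde{\mathcal O}(Ra)$. If $f_t(x)-f_t^*\ge\mu\|x-x_t^*\|^q$ on $X$ for some $q>1$, the error is $\widetilde{\mathcal O}\big((a^q/\mu)^{1/(q-1)}\big)$. If this inequality holds with $q=1$, then in case (i) the error is at most $C\varepsilon/t$ once $n\ge(\Omega_tG/\mu)^{1/\beta}\ln(2t/\delta)$.

*Proof.* Take $\varphi_k=f_t$ and $V=0$, with $\kappa=0$ in (i) and $\kappa=(n-1)\theta$ in (ii). We always have $\Gamma_\varphi(b)\le2Rb$. Under the growth condition, $\Gamma_\varphi(b)\le2\sup_{r\ge0}(br-\mu r^q)$. This is at most $2(b^q/\mu)^{1/(q-1)}$ for $q>1$, and it is zero for $q=1$ and $b\le\mu$. $\square$

Table 1: High-probability last-iterate bounds under heavy tails. Only exponents are compared, and the assumptions differ between rows.

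| Reference | Valid at | Drift | Growth | Rate |
|---|---|---|---|---|
| Chezhegov et al. (2026) | all times | none | not used | $t^{-2\beta/3}$ |
| Liu (2026) | known horizon | none | not used, or known $q=2$ | $t^{-\beta}$ or $t^{-2\beta}$ |
| Peng et al. (2026), running average | all times | none | not used | $t^{-\beta}$ |
| **This work** | all times | unknown | unknown, may change | $\Gamma_{f_t}(Gn^{-\beta})$, $n$ steps after a change |

### 4.1 PROOF SKETCH AND TECHNICAL NOVELTIES

**Velocities balance the gradients.** A persistent gradient makes a velocity grow exponentially. An energy bound keeps all velocities polynomial in $T$. Hence the gradients along the path must nearly cancel on every time scale, whatever the drift. By convexity, the error is then small unless the path is long, and a long path dissipates energy.

**A regularizer with two centers.** Comparing (2) with $u=y$ shows that a fast level does not disturb the slower ones. Comparing it with $u=0$ shows that all slower levels together act like a linear term of slope $6s_j$, *however large their velocities are*. The modulus measures exactly the cost of such a term. So the analysis at level $j$ can ignore what the slower levels learned before the window began.

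**Noise enters only through block means.** After one concentration bound, the proof is deterministic. This is why the window and $\varphi$ may be chosen in hindsight. Adjacent levels need $B\ge AS^2$, while estimation needs $B\ge S^{1/\beta}$. For $\alpha<2$ the second condition implies the first once $S$ is polylogarithmic. For $\alpha=2$ each level loses a factor $\sqrt A$.

**Remark 1.** The bound at time $t$ uses only the last two epochs, and so fails with probability at most $3\delta/t$. The error never exceeds $2GR$. Following the conversion of Chezhegov et al. (2026), for deterministic $n,\varphi,V,\kappa$ the bound (3) holds in expectation after adding $6GR\delta/t$. No horizon is needed.

### 4.2 LOWER BOUNDS

**Theorem 2.** *Let $\varphi$ be convex and $G/2$-Lipschitz on $X$, let $\delta<1/4$, and let $\ln\frac1{4\delta}\le n\le t$. Put $a=\frac G2\big(\frac{1}{2n}\ln\frac1{4\delta}\big)^\beta$. There are two instances satisfying Assumptions 1 and 2 whose objectives on the last $n$ steps are $\varphi-\langle p,\cdot\rangle$ and $\varphi+\langle p,\cdot\rangle$, with $\|p\|=a$, such that the following holds. Every method, with any queries and any output, has error at least $\Gamma_\varphi(a)/2$ at time $t$ with probability at least $2\delta$ on one of them.*

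Both windows are $(0,a)$-close to $\varphi$. So (3) matches this bound, up to the floor and a factor $\mathcal O(\Omega_t\ln^\beta(2t))$ inside the modulus, for $\delta\le1/8$. The proof also shows that an error $\Gamma_\varphi(\kappa)/2$ is unavoidable under drift $\kappa\le G/2$.

**Theorem 3.** *Let $d=G=R=1$ and $C\ge1$. There are $c,T_0>0$, depending only on $C$ and $\alpha$, such that the following holds for $T\ge T_0$ and $e^{-T^{1/10}}\le\delta\le1/2$. Suppose that a possibly randomized method queries only at its iterates and, on every instance, satisfies with probability at least $1-\delta$*
$$f_t(x_t)-f_t^*\le C\sum_{k=t-n+2}^t\operatorname{osc}(f_k-f_{k-1})+\Big(\frac\Xi n\Big)^\beta\quad\text{for all }1\le n\le t\le T.\tag{4}$$
*Then $\Xi\ge c\ln T\,\ln(T/\delta)$.*

Since $\Gamma_\varphi(a)\le2Ra$, no such method satisfies (3) with $\Omega_t=o(\ln^\beta t)$.

## 5 CONCLUSION

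For convex Lipschitz objectives under heavy-tailed noise, one sequence of iterates can be nearly locally minimax on every window of an indefinite run. It needs no knowledge of the horizon, the changes or the growth.

**Limitations and future work.** The method needs $G$ and $\alpha$, and the domain is a ball. The bound does not improve when the noise is much smaller than the Lipschitz constant. The numerical constants are large, and we report no experiments. The exact order of $\Omega_t$ remains open, including whether it can be polylogarithmic at $\alpha=2$.

# A APPENDIX

## A.1 TECHNICAL DETAILS

**Additional notation.** Put $f_0=f_1$. In epoch $T$, let
$$N=8000\Lambda^2S^2,\qquad \zeta=100GT^2\nu=100\varepsilon/T .$$
Then $B\ge241\Lambda N$, $\sum_is_i\le32G$, $n_is_i\ge16G$ and $\nu\le R$. Since $\ell\ge3$, at most $T/3$ levels have $n_i\le T$. The *grid times* of level $i$ are $T-1+pn_i$ for $p=0,1,\dots$.

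Let $m(w)=D_\psi(0,w)=\|w\|-\nu\ln(1+\|w\|/\nu)$. We use three facts.

- **(P1)** $\nabla^2\psi(w)\succeq I/(\|w\|+\nu)$. With $r=\|w\|$, the radial eigenvalue is $1/(r+\nu)$ and the others equal $\ln(1+r/\nu)/r$.
- **(P2)** The function $m$ is 1-Lipschitz, and $\|w\|/2-\nu\le m(w)\le\|w\|$.
- **(P3)** On the ball of radius $4RT$ we have $\|\nabla\psi\|\le\Lambda$. On that ball, $D_\psi(\cdot,v)$ is therefore $2\Lambda$-Lipschitz and $D_\psi(u,v)\le2\Lambda\|u-v\|$.

**Lemma 1** (Bernstein form of Theorem 3.4 in Pinelis, 1994). *Let $d_k$ be martingale differences in $\mathbb R^d$ with $\|d_k\|\le c$ and $\sum_k\mathbb E_{k-1}\|d_k\|^2\le\sigma^2$ almost surely. Then*
$$\mathbb P\Big\{\Big\|\sum_kd_k\Big\|\ge r\Big\}\le2\exp\Big(-\frac{r^2}{2\sigma^2+2cr/3}\Big).$$

# B MISSING PROOFS

We first remove the constraint and the noise. We then prove the descent lemma, and finally the three theorems.

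## B.1 AUXILIARY LEMMAS

Let $P(z)=G(3r+R^2/r-4R)$, where $r=\max\{\|z\|,R\}$. Then
$$2G\operatorname{dist}(z,X)\le P(z)\le3G\operatorname{dist}(z,X).$$
For a function $f$ on $X$, put $\tilde f=f\circ\Pi+P$.

**Lemma 2** (Extension). *If $g$ is a subgradient of $f$ at $\Pi z$ and $\|g\|\le G$, then $\mathcal A_z(g)$ is a subgradient of $\tilde f$ at $z$.*

*Proof.* Let $F=\langle g,\Pi(\cdot)\rangle+P$. Up to an additive constant, $F$ is a minorant of $\tilde f$ that touches it at $z$. Off the sphere, $\nabla F(z)=\mathcal A_z(g)$. On the sphere, $\mathcal A_z(g)=g$ is the limit of $\nabla F$ from inside. So it suffices to show that $F$ is convex.

Inside $X$ it is linear. Outside, at $z=re$, its second derivative in a direction $be+w$ with $w\perp e$ is
$$-\frac{R}{r^2}\big(2b\langle g,w\rangle+\langle g,e\rangle\|w\|^2\big)+\frac{2GR^2}{r^3}b^2+\frac Gr\Big(3-\frac{R^2}{r^2}\Big)\|w\|^2 .$$
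With $b'=R|b|/r$, this is at least $\frac Gr(2b'^2-2b'\|w\|+\|w\|^2)\ge0$. Across the sphere the tangential derivatives are continuous, and the outward derivative jumps up from $\langle g,e\rangle$ to $2G$. Hence $F$ is convex along every line. $\square$

The map $\mathcal A_z$ is affine and $\|\mathcal A_z(g)\|\le\|g\|+3G$. Thus $\nabla_k:=\mathbb E_{k-1}[\tilde g_k]$ is a subgradient of $\tilde f_k$ at $z_k$, and $\mathbb E_{k-1}\|\tilde g_k\|^\alpha\le(4G)^\alpha$.

**Lemma 3** (Block means). *With probability at least $1-\delta/(2T)$, every complete block of every level $j$ in epoch $T$ satisfies $\|\hat g-\bar g\|\le s_j$, where $\bar g$ is the mean of $\nabla_k$ over the block.*

*Proof.* We have $(4G)^\alpha=\lambda_j^\alpha\ell/n_j$. So the clipping biases in a block sum to at most $n_j(4G)^\alpha\lambda_j^{1-\alpha}=\lambda_j\ell$ in norm. The centered clipped gradients have norm at most $2\lambda_j$ and total conditional variance at most $\lambda_j^2\ell$.

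By Lemma 1, their sum has norm at most $3\lambda_j\ell$, except with probability $2e^{-\ell}$. In that case
$$\|\hat g-\bar g\|\le4\lambda_j\ell/n_j=16GB^{-j\beta}\le s_j .$$
A union bound over at most $2T$ blocks finishes the proof. $\square$

These events hold in all epochs with probability at least $1-\delta$. Sections B.2 and B.3 are deterministic given these events.

## B.2 DESCENT LEMMA

Fix an epoch and a time $t$ in it. Lemmas 4 and 5 concern times up to $t$ and assume the following condition, which Lemma 6 verifies.

**(U)** All velocities in force during the steps $T,\dots,t$ have norm at most $RT$.

**Lemma 4** (One level). *The following hold for every level $i$.*

*(a) The sum of $\nabla_k$ over an initial segment of a level-$i$ block has norm at most $11Sn_is_i$.*

*(b) Consider an update (2) of level $i$ with result $v^+$. Let $e=y/\|y\|$, or $e=0$ if $y=0$. Then $\|v^+\|\le2RT$ and*
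$$\langle\bar g,v-y\rangle+s_i\|v-y\|+Ss_i\|v^+-v\|\le M_i[D_y(y,v)-D_y(y,v^+)]+s_i\nu,\tag{5}$$
$$\langle\bar g,v\rangle+s_i\|v\|+Ss_i\|v^+-v\|\le M_i[D_y(0,v)-D_y(0,v^+)]+6s_i\langle e,v\rangle+s_i\nu.\tag{6}$$

*(c) Consider a segment of at most $pn_i$ steps that starts at the beginning of a level-$i$ block and lies in one level-$(i+1)$ block. The sum of $\nabla_k$ over it has norm at most $(10p+N)n_is_i$.*

*Proof.* Statement (a) holds at level 0 because $\|\nabla_k\|\le4G$. We assume (a) at level $i$, and prove (b) and (c) at level $i$ and (a) at level $i+1$. Write $s=s_i$ and $M=M_i$.

*Proof of (b).* By (a) and Lemma 3, $\|\hat g\|\le12Ss$. Let $\chi(u)=3s\|u\|+6s\|u-y\|$. Optimality in (2) gives
$$\hat g+\chi'+M\big(\nabla\Psi_y(v^+)-\nabla\Psi_y(v)\big)=0,\qquad \chi'\in\partial\chi(v^+),\quad\|\chi'\|\le9s.\tag{7}$$
Put $b=\|v^+-v\|$ and $r=\min\{\|v\|,\|v-y\|\}+\nu$. By (P1) and (7),
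$$\frac{b^2}{r+b}\le\langle\nabla\Psi_y(v^+)-\nabla\Psi_y(v),v^+-v\rangle\le\frac{21\,b}{1000S}.$$
Hence $b\le42r/(1000S)$. This gives $\|v^+\|\le2RT$ and $22Ssb\le sr$.

The function $\mathcal L=\langle\hat g,\cdot\rangle+\chi$ is $21Ss$-Lipschitz. By (7) and the three-point identity, $\mathcal L(v^+)-\mathcal L(u)\le M[D_y(u,v)-D_y(u,v^+)]$ for every $u$. Therefore
$$\mathcal L(v)-\mathcal L(u)+Ssb\le M[D_y(u,v)-D_y(u,v^+)]+sr .$$
For $u\in\{y,0\}$ we have $r\le\|v-u\|+\nu$. Replacing $\hat g$ by $\bar g$ costs at most $s\|v-u\|$. Now (5) and (6) follow from
$$\chi(v)-\chi(y)\ge3s\|v-y\|,\qquad \chi(v)-\chi(0)\ge3s\|v\|-6s\langle e,v\rangle .$$

*Proof of (c).* The vector $y$ is constant on the segment, so (7) telescopes over its complete blocks. By (P3), the telescoped term has norm at most $4\Lambda^2M=Ns/2$. With Lemma 3, the complete blocks contribute at most $(10p+N/2)n_is$. By (a), the remaining steps contribute at most $11Sn_is\le Nn_is/2$.

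Finally, (c) with $p=B\ge N$ gives the bound $11Bn_is_i=11Sn_{i+1}s_{i+1}$. This is (a) at level $i+1$. $\square$

Now fix a window that is $(V,\kappa)$-close to $\varphi$, and a level $j$ with $\kappa\le s_j/4$. All times below lie in this window. Put
$$h_k=\tilde\varphi_k(z_k)-\varphi_k^*\ge0 .$$
Let $V_{\tau,\tau'}$ be the sum of $\operatorname{osc}(\varphi_k-\varphi_{k-1})$ over $\tau<k\le\tau'$.

Write $w^i=v^i-v^{i+1}$ for $i<j$, and $w^j=v^j$. Let $w^i_k$ be the value in force during step $k$. It is constant on level-$i$ blocks, and $z_k-z_{k-1}=\sum_{i\le j}w^i_k$. Since $\nabla_k$ is a subgradient of $\tilde f_k$ at $z_k$ and $\tilde f_k-\tilde\varphi_k$ is $\kappa$-Lipschitz,
$$h_k\le h_{k-1}+V_{k-1,k}+\sum_{i\le j}\big(\langle\nabla_k,w^i_k\rangle+\kappa\|w^i_k\|\big).\tag{8}$$

Define the dissipation $W_k=\sum_{i\le j}s_i\|w_k^i\|$ and the energies
$$Q_i=n_iM_iD_{v^{i+1}}(v^{i+1},v^i)\quad(i<j),\qquad Q_j=n_jM_jD_{v^{j+1}}(0,v^j).$$
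By (P2), (P3) and $3\Lambda^2M_i\le Ns_i/2$,
$$n_iM_i\,m(w^i)\le Q_i\le\tfrac N2n_is_i\|w^i\|\qquad(i\le j).\tag{9}$$

The potential is $\Phi_k=h_k+\sum_{i\le j}Q_i$, evaluated after the updates of step $k$. A *period* is the interval between consecutive grid times of level $j+1$. When working within a period, we evaluate $Q_j$ with that period's value $y$ of $v^{j+1}$, also at its right endpoint. We put $e=y/\|y\|$, or $e=0$ if $y=0$.

**Lemma 5** (Descent lemma). *If $\tau<\tau'$ are level-$j$ grid times in one period, then*
$$\Phi_{\tau'}+\frac14\sum_{k=\tau+1}^{\tau'}W_k\le\Phi_\tau+V_{\tau,\tau'}+6s_j\langle e,z_{\tau'}-z_\tau\rangle+32G\nu(\tau'-\tau).\tag{10}$$
*If $\tau$ is a level-$j$ grid time and $\tau\le k<\tau+n_j$, then, with $Q_i$ evaluated after step $k$,*
$$h_k+\frac12\sum_{i<j}Q_i\le\Phi_\tau+V+\zeta.\tag{11}$$

*Proof.* Sum (8) over the steps. For each complete block, use $n_i$ times (5) at levels $i<j$, and $n_j$ times (6) at level $j$.

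The divergences telescope, except that $Q_i$ with $i<j$ also changes when $v^{i+1}$ changes. We have $D_y(y,v)=\Lambda D_\psi(y,v)+m(v-y)$. So $Q_i$ is Lipschitz in $v^{i+1}$ with constant at most $3\Lambda^2n_iM_i\le Sn_{i+1}s_{i+1}$. The movement term on the left of (5) or (6) at level $i+1$ pays for this change.

For (10), all blocks are complete. The $\kappa$-terms use at most $W_k/4$ of the dissipation. Since $S\ge12$,
$$6s_j\langle e,w^j_k\rangle\le6s_j\langle e,z_k-z_{k-1}\rangle+W_k/2 .$$
This proves (10).

For (11), level $j$ completes no block. In the complete blocks of the other levels, dissipation absorbs the $\kappa$-terms. Each level $i\le j$ has at most one unfinished block. It contributes at most $c_i\|w^i\|$, where $c_i\le\min\{12Sn_is_i,20GT\}$ by Lemma 4(a) and $\|\nabla_k\|\le4G$. By (P2) and (9),
$$c_i\|w^i\|\le Q_i/2+40GT\nu .$$
At most $T/3$ levels have $w^i\ne0$, so all terms containing $\nu$ sum to at most $\zeta$. Since $Q_j$ has not changed since time $\tau$, (11) follows. $\square$

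**Lemma 6.** *Condition (U) holds throughout the epoch.*

*Proof.* It holds at $t=T$. Suppose it holds at $t$. Apply (11) with $\varphi_k=f_k$, $\kappa=0$, $V=4GRT$, $\tau=T-1$, and a level $j$ with $n_j>T$. Since $\Phi_{T-1}\le2GR$, after step $t$ we have $\sum_{i<j}Q_i\le212GRT$.

Use (9), (P2) and $n_iM_i\ge16000G$. Every velocity then has norm at most
$$\sum_{i<j}\|w^i\|\le\frac{424RT}{16000}+\frac{2T\nu}{3}\le RT .$$
So (U) holds at $t+1$. $\square$

## B.3 PROOF OF THEOREM 1

**Lemma 7** (One period). *In the setting of Lemma 5, suppose also that $26s_j\le2G$. Let $E\ge V+\Gamma_\varphi(26s_j)+\zeta$.*

*(a) If a period starts at a time $\tau_0$ in the window, then $h_k\le2\Phi_{\tau_0}+3E$ at all times $k$ of the window in that period.*

*(b) If the window contains a complete period of the epoch, then $h_k\le155E$ from the end of that period on, within the window and the epoch.*

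*Proof.* Let $u$ minimize $\varphi$. By (1), the bound $\operatorname{osc}(\varphi_k-\varphi)\le V$, and $P\ge2G\operatorname{dist}(\cdot,X)$,
$$26s_j\|z_k-u\|\le h_k+E.\tag{12}$$
Let $t$ be the end of the window. At level-$j$ grid times of the period, define
$$Y_\tau=\Phi_\tau-6s_j\langle e,z_\tau-u\rangle+V_{\tau,t}+32G\nu(2T-1-\tau).$$
By (12) and (10),
$$\tfrac34\Phi_\tau-\tfrac14E\le Y_\tau\le\tfrac54(\Phi_\tau+E),\qquad Y_{\tau'}+\tfrac14\sum_{k=\tau+1}^{\tau'}W_k\le Y_\tau.\tag{13}$$
Thus $\Phi_\tau\le\frac53\Phi_{\tau_0}+2E$ at these grid times. Together with (11), this proves (a).

**Contraction.** Take $N$ consecutive level-$j$ blocks in a period, with endpoints $\tau_0<\dots<\tau_N$. Let $\mathcal D_p$ be the sum of $W_k$ over the $p$-th block, and let $\mathcal D=\sum_p\mathcal D_p$. Let $\rho$ be the minimum of $\|z_k-u\|$ over $\tau_0\le k\le\tau_N$. The path has length at most $\mathcal D/s_j$, so all these distances are at most $\rho+\mathcal D/s_j$.

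By Lemma 4(c), all sums of $\nabla_k$ over initial segments have norm at most $11Nn_js_j$. Summation by parts gives
$$\frac1{Nn_j}\sum_{k=\tau_0+1}^{\tau_N}\langle\nabla_k,z_k-u\rangle\le11(s_j\rho+2\mathcal D).$$
By Lemma 2, $h_k\le\langle\nabla_k,z_k-u\rangle+\kappa\|z_k-u\|+V$. So the mean of $h_k$ over these steps is at most $12s_j\rho+23\mathcal D+V$.

We transfer this bound to a grid time. By Lemma 4(a), the sum of $\nabla_k$ over a final segment of a level-$i$ block has norm at most $22Sn_is_i$. Summing (8) therefore gives
$$h_{\tau_p}\le h_k+V+23S\mathcal D_p\quad\text{for every }k\text{ in the }p\text{-th block}.$$
By (9), the energies at time $\tau_p$ sum to at most $\frac N2\mathcal D_{p+1}$. Average these two bounds over the first $N-1$ blocks, using $h_k\ge0$. For some $p$,
$$\Phi_{\tau_p}\le13s_j\rho+24\mathcal D+3V .$$
By (12), $13s_j\rho\le(\Phi_{\tau_p}+E)/2$, and so $\Phi_{\tau_p}\le48\mathcal D+7E$. Then (13) yields
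$$Y_{\tau_N}\le Y_{\tau_p}\le60\mathcal D+10E\le240(Y_{\tau_0}-Y_{\tau_N})+10E .$$
Equivalently,
$$Y_{\tau_N}-10E\le\tfrac{240}{241}\,(Y_{\tau_0}-10E).\tag{14}$$

**Proof of (b).** Take the last complete period ending at or before $k$. At its start, (U) gives $h\le7GRT^2$, and (9) gives $\sum_iQ_i\le32GRT^2$. The period contains at least $241\Lambda$ disjoint groups of $N$ blocks. By (13) and (14), at its end
$$Y\le10E+50GRT^2e^{-\Lambda}\le11E,\qquad\text{hence}\qquad\Phi\le15E .$$

Then $v^{j+1}$ changes, which affects only $Q_j$. For every value $y$ of this velocity, (P2) and (P3) give
$$\Lambda m(v)\le D_y(0,v)\le5\Lambda m(v)+4\Lambda\nu .$$
Also $4\Lambda n_jM_j\nu\le n_{j+1}s_j\nu\le\zeta$. So the next period starts with $\Phi\le76E$, and (a) finishes the proof. $\square$

*Proof of Theorem 1.* Let $t$ lie in epoch $T$, and put $\xi=\kappa+G(\ln(2t/\delta)/n)^\beta$. For each epoch $T'$, define with its parameters
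$$\omega=B^\beta/S\ge1,\qquad \Theta=144B^\beta\omega^{\log_BT'} .$$
Let $a$ be $26\xi$ times the larger value of $S\Theta$ over epoch $T$ and the previous epoch, if there is one.

**The trivial case.** Suppose $a>2G$, which includes the case $n=1$. The function $\varphi$ is $(G+\kappa)$-Lipschitz. Antipodal points in (1) give
$$\Gamma_\varphi(3a)\ge2R(3a-2G-2\kappa)\ge2GR\ge f_t(x_t)-f_t^* .$$

**Choice of level.** Now let $a\le2G$. In each of the two epochs, let $j$ be the largest level with $s_j\ge\Theta\xi$. Then $\kappa\le s_j/4$ and $26s_j\le a\le2G$.

We claim that $2n_{j+1}\le n/8$. Let $i$ be the first level with $2n_{i+1}>n/8$. Then $i\le\log_BT'$. Since $\ell\le5\ln(2t/\delta)$,
$$s_i=16G\omega^i(\ell/n_i)^\beta<16G\omega^i\big(80B\ln(2t/\delta)/n\big)^\beta\le\Theta\xi .$$
Thus $j<i$, which proves the claim. Consequently, any interval of length at least $n/8$ inside either epoch contains a complete period.

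**Joining the epochs.** Put $E=V+\Gamma_\varphi(a)+400\varepsilon/t$, which is admissible in Lemma 7 for both epochs. If the window contains a complete period of epoch $T$, then $h_t\le155E$.

Otherwise $t-(T-1)<n/8$. Then the window contains $T-1$, and $t$ lies in the first period of epoch $T$. The window also meets the previous epoch in an interval of length at least $\min\{(n-1)/2,T/2\}\ge n/8$. Hence $h_{T-1}\le155E$. Starting the new epoch does not increase $h$, and it sets all $Q_i$ to zero. Lemma 7(a) now gives $h_t\le313E$.

For every $x\in X$, (1) gives
$$f_t(x_t)-f_t(x)\le\varphi(x_t)-\varphi(x)+\kappa\|x_t-x\|\le2h_t+\Gamma_\varphi(\kappa)\le627E .$$
By convexity of $\Gamma_\varphi$, (3) holds in both cases with $\Omega_t=627a/\xi$.

**The overhead.** For $\alpha<2$ we have $B=\lceil S^{1/\beta}\rceil$, so $\omega\le B/(B-1)$. Since $B-1\ge\ln T'$, we get $\omega^{\log_BT'}\le e$ and $S\Theta=\mathcal O(S^2)$.

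For $\alpha=2$ we have $\omega=\sqrt A$ and $\ln B\ge2\sqrt{\ln T'\ln A}$. Hence $S\Theta\le144\sqrt A\,S^2\exp\big(\frac14\sqrt{\ln T'\ln A}\big)$.

Substituting the values of $S$ gives the stated bounds on $\Omega_t$. $\square$

## B.4 PROOFS OF THEOREMS 2 AND 3

*Proof of Theorem 2.* Let $x,y$ attain the maximum in (1). Choose $p$ with $\|p\|=a$ and $\langle p,x-y\rangle=a\|x-y\|$. Put $f^\pm=\varphi\mp\langle p,\cdot\rangle$. For every $w\in X$,
$$[f^+(w)-f^+(x)]+[f^-(w)-f^-(y)]\ge\Gamma_\varphi(a).\tag{15}$$

Before the window, use $\varphi$ with exact subgradients $\nabla\varphi$. In the window, return $\nabla\varphi\mp pZ_k/\rho$, where the $Z_k$ are independent Bernoulli variables with mean $\rho=\frac1{2n}\ln\frac1{4\delta}\le\frac12$. The $L^\alpha$-norm of the answer is at most $G/2+a\rho^{-\beta}=G$.

With probability $(1-\rho)^n\ge4\delta$, all $Z_k$ vanish. On this event the output has the same law in both instances. By (15), one of the instances has error at least $\Gamma_\varphi(a)/2$ with probability at least $2\delta$.

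For the statement about drift, use $\kappa$ in place of $a$ and introduce the linear term only at step $t$. Then (15) gives the same conclusion with probability at least $1/2$. $\square$

*Proof of Theorem 3.* For large $T$ we may assume $1\le\Xi\le T^{1/8}$. Put
$$\rho=T^{-1/4},\qquad s=\rho^\beta/3,\qquad F_a(x)=s|x-a|,\qquad a_i=(2C+3)^iT^{-\beta/2}/s .$$
Let $m$ be the largest index with $a_m\le1/2$. Then $m\ge c'\ln T$ for a constant $c'>0$.

**The instances.** An *episode* consists of $\lceil\Xi T^{1/2}\rceil$ steps of $F_0$ with exact subgradients, followed by a *test* of $w=\lceil12^{1/\beta}\Xi/\rho\rceil$ steps. At least $T^{1/4}$ episodes fit into the horizon. There are two kinds of tests.

- A *reference test* has objective $F_1$, and the oracle returns $-s$. Applying (4) with $n=w$ forces the last iterate of the test to be at least $3/4$.
- A *test of type $i<m$* has objective $F_{a_i}$. At $x\le a_i$ the oracle returns $-s$. At $x>a_i$ it returns $-s+2sZ/\rho$, where $Z$ is a fresh Bernoulli variable with mean $\rho$. This satisfies Assumption 2.

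In a test of type $i$, apply (4) to the window starting with the episode. Its variation is $2sa_i$, so (4) forces $x_t\le(2C+2)a_i<a_{i+1}$.

**One episode.** Give each episode an independent uniform type. Fix an episode, and compare with the run in which only its test is replaced by the reference test. With probability at least $1-\delta$, the reference run satisfies (4) throughout.

On this event, let $t_i$ be the first step of the test with $x_t>a_i$, for $0\le i\le m$. Before step $t_{i+1}$, at most $t_{i+1}-t_i$ queries of the test exceed $a_i$. So the run with type $i$ follows the reference run up to $x_{t_{i+1}}$ with conditional probability at least $(1-\rho)^{t_{i+1}-t_i}$. It then violates (4).

Since $\sum_i(t_{i+1}-t_i)\le w$, Jensen's inequality shows that the first violation falls in this episode with probability at least $(1-\delta)e^{-2\rho w/m}$.

**All episodes.** These events are disjoint, so $\delta\ge\frac12T^{1/4}e^{-2\rho w/m}$. Together with $\rho w\le2\cdot12^{1/\beta}\,\Xi$ and $m\ge c'\ln T$, this gives $\Xi\ge c\ln T\,\ln(T/\delta)$. $\square$
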